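\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vs}{\varsigma}
\newcommand{\deq}{\coloneqq}
\DeclareMathOperator{\bary}{bar}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
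\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title[Means of Wasserstein random variables]{Means of Wasserstein random variables:
Minimax rates under hierarchical sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The mean of a random probability measure is its Wasserstein barycentre. We determine how
accurately it can be learnt from $J$ independent realisations, each seen through $N$ sample points.
The realisations have bounded densities on a cube of dimension $d\geq2$, and nothing is assumed about
their supports or transport maps. For every $p\geq1$ and every sufficiently large density bound, the
minimax risk in $W_p^p$ is $J^{-1/2}+N^{-1/\max\{d,4\}}$, up to powers of $\log(JN)$ in the second
term. The rate is attained by the unregularised empirical barycentre and by a Dirichlet process
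posterior. In particular, empirical barycentres of fully observed measures converge at the parametric
rate in $W_1$ in every dimension, while their sharp rate in $W_2$ is $J^{-1/4}$. In dimensions two and
three, the rate in $N$ is slower in $W_1$ than the rate at which each realisation is learnt. We trace
this to an exponential amplification of errors by the marginal constraints.

\medskip\noindent\textbf{Keywords:} Optimal transport, random measures, Wasserstein barycentres,
hierarchical sampling, minimax rates, Bayesian non-parametrics.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A basic question about any random variable is how quickly its mean can be learnt. For a random
probability measure with law $\Q$, the mean suited to optimal transport is the barycentre
$\bary(\Q)$, which minimises $\rho\mapsto\int W_2^2(\mu,\rho)\,\Q(\mathrm d\mu)$. The data usually
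come in two layers:
\begin{equation}\label{eq:scheme}
\mu_1,\dots,\mu_J\overset{i.i.d.}{\sim}\Q\quad\text{(latent)},\qquad
X_{j,1},\dots,X_{j,n_j}\mid\mu_j\overset{i.i.d.}{\sim}\mu_j\quad\text{(observed)},
\end{equation}
with independent groups. Passeggeri, Shenoy and Ye \cite{PSY} study this scheme within their theory of
\emph{Wasserstein random variables} and prove a Law of Large Numbers for it, without a rate. They also
study empirical geodesics, which are barycentres of two measures, and obtain a rate when the Brenier
map is Lipschitz. This paper finds the minimax rate for the mean under \eqref{eq:scheme} with no
hypothesis on the transport maps.

Let $\cK=[0,1]^d$, let $\cP_M$ be the set of probability measures on $\cK$ with a density bounded by
$M$, and let $\cQ_M$ be the set of laws concentrated on $\cP_M$. For equal group sizes $n_j=N$, put
\[
\cR_p(J,N)\deq\inf_{\hat\rho}\ \sup_{\Q\in\cQ_M}\E\big[W_p^p(\hat\rho,\bary(\Q))\big],
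\]
where the infimum runs over all estimators. Our main result, Theorem \ref{thm:minimax}, is that for
$d\geq2$, $p\geq1$ and $M\geq M_0(d)$,
\begin{equation}\label{eq:main}
\cR_p(J,N)\asymp J^{-1/2}+N^{-1/\max\{d,4\}},
\end{equation}
up to powers of $\log(JN)$ in the second term. We describe the ingredients in the order in which they
appear.

\subsection{Deterministic optimal transport}
Wasserstein space is positively curved, and the barycentre functional need not be convex along
geodesics. It is, however, convex along mixtures. Section \ref{sec:det} shows that a density bound
makes it \emph{strongly} convex along mixtures with respect to $W_1$. It is Lipschitz for the same
distance, and this pairing drives all the upper bounds.

\subsection{Statistical and Bayesian analysis}
In Section \ref{sec:emp} we deduce that the barycentre of $J$ fully observed measures has $W_1$ error
of order $J^{-1/2}$. It suffices that the density bound holds with positive probability. Replacing
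each measure by its empirical measure adds the square root of the Fournier--Guillin rate for $W_2^2$.
Section \ref{sec:bayes} obtains the same rate for a Dirichlet process posterior.

\subsection{Minimax lower bounds}
Most of the work lies in Section \ref{sec:lower}, which shows that neither term can be improved by a
power. This may be surprising in two ways. First, pooling polynomially many groups does not improve the
exponent of $N$. Second, the exponent in the plane is $1/4$ even for $p=1$, although each $\mu_j$ is
then learnt in $W_1$ at rate $N^{-1/2}$ up to a logarithm.

We prove both facts by building populations that behave like electrical networks. The barycentre
essentially lives on finitely many separated cells. Each realisation fixes the total mass of certain
unions of cells, and small statistically invisible fluctuations push mass from one cell to another.
Many such sources placed in series give $N^{-1/d}$. A single source, followed by constraints that
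encode the Fibonacci recursion, turns a mass error $N^{-1/2}$ into a mass error $N^{-1/4}$.

\subsection*{Related works and literature}
Barycentres were introduced by Agueh and Carlier \cite{AC}, and their consistency is due to Le Gouic
and Loubes \cite{LL}. Rates in $J$ were obtained under geometric hypotheses in \cite{ALP}. Le Gouic et
al.\ \cite{LPRS} reach the parametric rate in $W_2$ when the transport maps from the barycentre are
uniformly bi-Lipschitz with sufficiently close constants. The closest work without such hypotheses is
that of Carlier, Delalande and M\'erigot \cite{CDM}. Under two-sided density bounds and conditions on
the supports, they prove a variance inequality with $W_2^6$ and derive the rate $J^{-1/30}$ in $W_2$.
Under an upper bound alone, we obtain $J^{-1/4}$ and show that it is optimal. Such rates cannot be read
off from the convergence of the empirical law in the Wasserstein over Wasserstein distance, which can
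be slower than any power of $J$ \cite{CL}.

On the real line the barycentre is linear in quantile functions, and two-layer sampling is treated in
\cite{BGKL,PSWG,Three}. Li, Zhu and Chen \cite{LZC} consider it in higher dimensions using smoothed
estimators. We know of no earlier matching bounds for $d\geq2$ without smoothness.

Lemma \ref{lem:growth} belongs to a recent family of error bounds for sources of bounded density. We
refer to Cazelles, Pauwels and Portales \cite{CPP}, to the sharper independent work of M\'erigot
discussed there, and to Ford \cite{Ford}. We include a short proof and claim no novelty for that
lemma. The passage from strong convexity to a rate in $J$ is the replace-one argument of
\cite{BE,SSSS}. For the lower bounds we use moment matching as in \cite{LNS,TKV}, and the example in
Proposition \ref{prop:J} starts from the familiar non-uniqueness of transport between orthogonal
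segments. That transport problems with three marginals can encode arbitrary linear systems is a
theorem of De Loera and Onn \cite{DO}. We do not use it, but it motivates our networks, which realise
such systems with the quadratic cost and bounded densities.

\subsection*{Organisation of the paper}
Sections \ref{sec:det}--\ref{sec:bayes} contain the upper bounds, Section \ref{sec:lower} the lower
bounds, and Section \ref{sec:disc} the questions left open. All proofs are in the Appendix.

\section{Deterministic optimal transport}\label{sec:det}

For a convex function $\psi$, write $D_\psi(x,y)\deq\psi(x)+\psi^*(y)-x\cdot y\geq0$ for its Fenchel
gap.

\begin{lemma}[Quadratic growth]\label{lem:growth}
Let $\psi:\R^d\to\R$ be convex with all its subgradients in $\cK$. Let $\gamma$ be a finite measure on
$\cK\times\cK$ whose first marginal has a density bounded by $M$. Then
\[
\Big(\int|y-\nabla\psi(x)|\dd\gamma\Big)^2\leq4d^2M\int D_\psi\dd\gamma .
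\]
\end{lemma}

The proof in Appendix \ref{app:growth} integrates second differences of $\psi$. From now on, let
\[
f_\mu(\rho)\deq\tfrac12W_2^2(\mu,\rho),\qquad F_\Q(\rho)\deq\int f_\mu(\rho)\,\Q(\mathrm d\mu),\qquad
\lambda\deq\frac1{4d^2M}.
\]
A \emph{barycentre} of a law $\Q$ on $\cP(\cK)$ is a minimiser of $F_\Q$ over $\cP(\cK)$. One exists by
compactness. Barycentres of random laws are always selected measurably.

\begin{proposition}[Strong convexity]\label{prop:convex}
For $\mu\in\cP(\cK)$, the function $f_\mu$ is $\sqrt d$-Lipschitz for $W_1$. If $\mu\in\cP_M$ and
$\rho_t=(1-t)\rho_0+t\rho_1$, then
\begin{equation}\label{eq:convex}
f_\mu(\rho_t)\leq(1-t)f_\mu(\rho_0)+tf_\mu(\rho_1)-\lambda\,t(1-t)W_1^2(\rho_0,\rho_1).
\end{equation}
Consequently, if $\Q(\cP_M)\geq\alpha>0$, the barycentre $\bary(\Q)$ is unique and
\begin{equation}\label{eq:variance}
F_\Q(\rho)-F_\Q(\bary(\Q))\geq\alpha\lambda\,W_1^2(\rho,\bary(\Q)),\qquad\rho\in\cP(\cK).
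\end{equation}
\end{proposition}

This is proved in Appendix \ref{app:convex}. Since $W_p^p\leq d^{(p-1)/2}W_1$ on $\cP(\cK)$, we state
the upper bounds for $W_1$ only.

\section{Statistical analysis with empirical measures}\label{sec:emp}

Throughout this section $\Q(\cP_M)\geq\alpha>0$. We allow arbitrary deterministic weights $w_j\geq0$
with sum one, the usual choice being $w_j=1/J$.

\subsection{Fully observed measures}

\begin{theorem}[Parametric Law of Large Numbers]\label{thm:lln}
Let $\tilde\rho$ be a barycentre of $\sum_jw_j\delta_{\mu_j}$. Then
\[
\E\big[W_1^2(\tilde\rho,\bary(\Q))\big]\leq\frac{128\,d^5M^2}{\alpha^2}\sum_{j=1}^Jw_j^2 .
\]
\end{theorem}

The proof in Appendix \ref{app:lln} needs no entropy bound. It uses the fact that resampling $\mu_j$
moves $\tilde\rho$ by $O(w_j)$ in $W_1$.

\subsection{Hierarchical empirical measures}
Let $\hat\mu_j$ be the empirical measure of the $j$th group, let
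$\hat\Q\deq\sum_jw_j\delta_{\hat\mu_j}$, and set
\[
r_d(n)\deq\begin{cases}n^{-1/2},&d\leq3,\\ n^{-1/2}\log(en),&d=4,\\ n^{-2/d},&d\geq5.\end{cases}
\]

\begin{theorem}[Hierarchical rate]\label{thm:hier}
Let $\hat\rho$ satisfy $F_{\hat\Q}(\hat\rho)\leq\min F_{\hat\Q}+\zeta$, where $\zeta\geq0$ may be
random. Then
\[
\E\big[W_1^2(\hat\rho,\bary(\Q))\big]\leq C_d\bigg\{\frac{M^2}{\alpha^2}\sum_jw_j^2
+\frac M\alpha\Big(\sum_jw_jr_d(n_j)+\E[\zeta]\Big)\bigg\}.
\]
\end{theorem}

The same argument covers the empirical geodesics of \cite{PSY} without a Lipschitz Brenier map.

\begin{corollary}[Empirical geodesics]\label{cor:geo}
Let $(\eta_t)$ be the geodesic between $\mu,\nu\in\cP_M$, and let $(\eta^n_t)$ be a geodesic between
their empirical measures of size $n$. Then $\E[\sup_tW_1^2(\eta_t^n,\eta_t)]\leq C_dM\,r_d(n)$.
\end{corollary}

Both proofs are in Appendix \ref{app:hier}.

\section{Bayesian analysis}\label{sec:bayes}

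Place a Dirichlet process prior $\mathrm{DP}(a\mathbb H)$ on $\Q$, where $a>0$ and $\mathbb H$ is any
law on $\cP(\cK)$. If the $\mu_j$ are observed, the posterior is
$\mathrm{DP}(a\mathbb H+\sum_j\delta_{\mu_j})$. Under \eqref{eq:scheme} we use its plug-in version
$\Pi_J\deq\mathrm{DP}(a\mathbb H+\sum_j\delta_{\hat\mu_j})$.

\begin{corollary}[Posterior contraction of the mean]\label{cor:bayes}
Suppose $\Q(\cP_M)\geq\alpha>0$, and let $\rho^*$ be a barycentre of a draw from $\Pi_J$. Averaging
over both the data and the draw,
\[
\E\big[W_1^2(\rho^*,\bary(\Q))\big]\leq C_d\bigg\{\frac{M^2(1+a)}{\alpha^2J}
+\frac M{\alpha J}\sum_jr_d(n_j)\bigg\}.
\]
If the $\mu_j$ are observed, the last term is absent.
\end{corollary}

No support condition on the prior is required. The proof is in Appendix \ref{app:bayes}.

\section{Minimax lower bounds}\label{sec:lower}

From here on $d\geq2$. We can now state \eqref{eq:main} precisely.

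\begin{theorem}[Minimax rate]\label{thm:minimax}
There is $M_0=M_0(d)$ such that, for $M\geq M_0$, $p\geq1$ and all $J,N\geq1$,
\[
c\bigg(J^{-1/2}+\frac{N^{-1/\max\{d,4\}}}{\log^{\varkappa}(eJN)}\bigg)
\leq\cR_p(J,N)\leq C\Big(J^{-1/2}+r_d(N)^{1/2}\Big).
\]
Here $c=c(d,p)>0$ and $C=C(d,p,M)$. One may take $\varkappa=5$ for $d\geq4$ and $\varkappa=p+2d+6$ for
$d\in\{2,3\}$. The upper bound is attained by any barycentre of $J^{-1}\sum_j\delta_{\hat\mu_j}$. If the
$\mu_j$ are observed, the minimax risk is of exact order $J^{-1/2}$.
\end{theorem}

Call $\Q^+,\Q^-\in\cQ_M$ \emph{indistinguishable} if the two laws of the data are within $1/2$ in total
variation. For such a pair, Le Cam's two-point inequality gives
\begin{equation}\label{eq:lecam}
\cR_p(J,N)\geq2^{-p-2}\,W_p^p(\bary(\Q^+),\bary(\Q^-)).
\end{equation}
We construct three such pairs and combine them in Appendix \ref{app:minimax}.

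\subsection{The number of groups}

\begin{proposition}[Lower bound in $J$]\label{prop:J}
For each $J$ there are $\Q^\pm\in\cQ_{M_0}$, supported on the same three measures and indistinguishable
even when the $\mu_j$ are observed, such that
$W_p^p(\bary(\Q^+),\bary(\Q^-))\geq c(d,p)J^{-1/2}$.
\end{proposition}

The construction is in Appendix \ref{app:J}. Taking $p=2$ shows that the parametric rate in $W_2$ of
\cite{LPRS} does not extend to bounded densities.

\subsection{Networks}
Let $S$ be a finite union of closed boxes. Moving a small mass $t$ across a gap in $S$ has a quadratic
transport cost of order $t$, whereas moving it within a connected part of $S$ costs order $t^2$. We
need a way to close selected gaps in a realisation while leaving them open in the barycentre.

Define the $C^{1,1}$ profile
\[
a(t)\deq\tfrac32-\tfrac12t^2\ \ (|t|\leq1),\qquad a(t)\deq\tfrac14(3-|t|)_+^2\ \ (|t|\geq1).
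\]
Fix $\chi_0\in C_c^\infty((-\frac12,\frac12)^{d-1})$ with $|\chi_0|\leq1$, equal to $1$ on some ball and
to $-1$ on another. Taylor's formula applied to $1\mp\chi_0\geq0$ gives
$|\nabla\chi_0|^2\leq2\|\nabla^2\chi_0\|_\infty(1-|\chi_0|)$. We can therefore fix an integer
$H=H(d)\geq4$ such that $\chi\deq\chi_0(\cdot/H)$ satisfies
\begin{equation}\label{eq:chi}
|\nabla\chi|^2\leq\tfrac18(1-|\chi|),\qquad\|\nabla^2\chi\|\leq\tfrac16,\qquad
\chi=\pm1\text{ on a cube $E_\pm$ of side }2 .
\end{equation}

\begin{definition}[Junctions and wirings]\label{def:wiring}
A \emph{junction} of scale $g$ is a cube $\sJ$ which, after a translation and a permutation of
coordinates, equals $[-Hg,Hg]^d$ and satisfies $S\cap\sJ=\{z\in\sJ:|z_1|\geq g\}$. In these coordinates
$z=(z_1,z')$, its \emph{gates} are the sets $(-g,g)\times gE_\pm$, and its potential is
$u_\sJ(z)\deq g^2a(z_1/g)\chi(z'/g)$.

A \emph{wiring} $\cW$ is a finite family of disjoint junctions. For $\eps=\pm1$ it defines
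\[
\varphi_\eps(z)\deq\tfrac12|z|^2+\eps\sum_{\sJ\in\cW}u_\sJ(z),\qquad T_\eps\deq\nabla\varphi_\eps .
\]
A bounded function $\beta$ vanishing outside $S$ is \emph{carried by $\cW$ with current $I$} if, for
each $\eps$, it is the distributional divergence of a compactly supported field $\mathbf j$ such that
$|\mathbf j|\leq I$ and $(\nabla^2\varphi_\eps)\mathbf j=0$ almost everywhere outside $S$.
\end{definition}

Both functions $\varphi_\pm$ are convex (Lemma \ref{lem:junction}). The map $T_\eps$ collapses one gate
of each junction, so the two sides of the junction touch in the image. Yet the average of $T_+$ and
$T_-$ is the identity.

\begin{definition}[Network]\label{def:network}
A \emph{network} consists of the following data.
\begin{itemize}
\item Finitely many disjoint \emph{cells}, each a finite union of closed boxes, whose union
$S\subset[-4,4]^d$ has volume at least one.
\item Wirings $\cW_0,\dots,\cW_m$, with $m\geq1$, whose junctions lie in $[-4,4]^d$.
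\item Cells $P_1,\dots,P_n$, called \emph{poles}, with union $P$, and a further \emph{output} cell $O$.
\item Numbers $g,G,\Gamma>0$, $\Lambda\geq1$ and $I\geq g$.
\end{itemize}
They must satisfy four conditions.
\begin{enumerate}[label=\textup{(N\arabic*)}]
\item Each pole is at distance at least $2g$ from the other cells, and at least $8g$ from the other
poles and from the junctions of $\cW_0$. There are disjoint axis-parallel cubes $C_e^+\subset P_e$ and
$C_e^-\subset S\setminus P$ of side $2g$, for $1\leq e\leq n$, with $C_e^+$ a translate of $C^-_e$ by
$4g$ along a coordinate axis. Put $h_e\deq\one_{C_e^+}-\one_{C_e^-}$.
\item The cell $O$ is at distance at least $3G$ from the other cells, and $g^2\Gamma\leq\Lambda G^2$.
\item For $1\leq k\leq m$, let $S_k$ be the union of $S$ and the junctions of $\cW_k$. There are
functions $U_k:S_k\to\R$ with $|U_k(x)-U_k(y)|\leq\Lambda|x-y|^2$ and
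\[
U_1+\dots+U_m=g^2(\one_P-\Gamma\one_O)\quad\text{on }S.
\]
\item There is $\beta_0$ with $|\beta_0|\leq I/g$ such that $\beta_0$ is carried by $\cW_0$, and
$\beta_0+\sum_eh_e$ is carried by each of $\cW_1,\dots,\cW_m$, all with current $I$.
\end{enumerate}
\end{definition}

Informally, (N3) says that the wirings force the mass of $O$ to change by $1/\Gamma$ times any change
in the mass of the poles. Condition (N4) says that this motion is possible at quadratic cost. We drive
it by adding $\sum_e\theta_eh_e$ to the density of some realisations. The $\theta_e$ are drawn from one
of two laws which share many moments but give $\sgn\theta_e$ opposite means.

\begin{theorem}[Network bound]\label{thm:network}
Given a network, let $V=n(2g)^d$, and let $K$ be the least odd integer with $2^K\geq4Jn$. There is
$c_0=c_0(d,\Lambda)>0$ with the following property. If
\begin{equation}\label{eq:tau}
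0<\tau\leq\frac{c_0\,g^2V}{mK^5I^2}\qquad\text{and}\qquad N(2g)^dK^2\tau^2\leq\frac18,
\end{equation}
then there are indistinguishable $\Q^\pm\in\cQ_{M_0}$ with
\[
W_p^p(\bary(\Q^+),\bary(\Q^-))\geq c(d,p)\,G^p\,\tau V/\Gamma .
\]
\end{theorem}

The proof in Appendix \ref{app:network} does not compute the barycentres. It compares a lower bound on
$F_\Q$ derived from (N3) with the value at a competitor derived from (N4).

\subsection{Two networks}
In the next two statements, $\Lambda$ and all implied constants depend only on $d$.

\begin{proposition}[Sources in series]\label{prop:series}
For every integer $L\geq1$ there is a network with
\[
n=L^d,\quad m=2,\quad g=(16HL)^{-1},\quad\Gamma=L,\quad G\asymp1,\quad I\asymp g .
\]
\end{proposition}

\begin{proposition}[Fibonacci amplifier]\label{prop:gear}
Let $F_1=F_2=1$ and $F_{k+1}=F_k+F_{k-1}$. For every integer $L\geq2$ there is a network with
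\[
n=1,\quad m=2L-2,\quad g=(16HL)^{-1},\quad\Gamma=1/F_L,\quad G\asymp g,\quad I\asymp gF_L .
\]
\end{proposition}

The constructions are in Appendices \ref{app:series} and \ref{app:gear}. The first is used with
$L\asymp N^{1/d}$ and the second with $F_L\asymp N^{1/4}$.

\section{Discussion}\label{sec:disc}

A density bound is enough to give the mean of a Wasserstein random variable a parametric Law of Large
Numbers, provided the error is measured in $W_1$. Under hierarchical sampling, Theorem
\ref{thm:minimax} shows that groups of size $N\approx J^{\max\{d,4\}/2}$ are necessary and sufficient,
up to logarithms, to retain this rate uniformly over the class.

Our bounds in $N$ match only up to powers of $\log(JN)$, so they do not determine the rate when $J$ is
exponentially large in a power of $N$. The lower bounds require $M\geq M_0(d)$ and use disconnected
supports that depend on the sample sizes. Faster rates for more regular classes, or at a fixed
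population, are not excluded. We also leave open the limit law of
$\sqrt J\int f\dd(\tilde\rho-\bary(\Q))$ for equal weights. By Theorem \ref{thm:lln}, this sequence is
tight for every Lipschitz $f$.

\appendix

\section{Deterministic optimal transport (Section \ref{sec:det})}

\subsection{Proof of Lemma \ref{lem:growth} (Quadratic growth)}\label{app:growth}
\begin{proof}
Let $\psi$ be differentiable at $x$, and let $h>0$. Fenchel's inequality at $x\pm he_i$ gives
\[
\pm h\big(y_i-\partial_i\psi(x)\big)\leq D_\psi(x,y)
+\big[\psi(x\pm he_i)-\psi(x)\mp h\partial_i\psi(x)\big].
\]
The two brackets are non-negative, so each is at most their sum
$\psi(x+he_i)+\psi(x-he_i)-2\psi(x)$. The integral of this sum over a line parallel to $e_i$ equals
$h^2$ times the total increase of $\partial_i\psi$ along the line, and that increase is at most one.
Hence
\[
\int|y_i-\partial_i\psi(x)|\dd\gamma\leq h^{-1}\int D_\psi\dd\gamma+Mh .
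\]
Optimise in $h$ and sum over $i$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:convex} (Strong convexity)}\label{app:convex}
\begin{proof}
The Lipschitz bound follows by gluing couplings, since $y\mapsto\frac12|x-y|^2$ is $\sqrt d$-Lipschitz
on $\cK$ for $x\in\cK$.

Let $\psi$ be a Brenier potential from $\mu$ to $\rho_t$. By Kantorovich duality on $\cK\times\cK$, we
may take $\psi(x)=\max_{y\in\cK}\{x\cdot y-v(y)\}$ with $v$ continuous. Its subgradients then lie in
$\cK$, and $\psi^*$ is bounded on $\cK$. The functional
\[
A(\rho)\deq\int\big(\tfrac12|x|^2-\psi\big)\dd\mu+\int\big(\tfrac12|y|^2-\psi^*\big)\dd\rho
\]
is affine, and $A(\rho_t)=f_\mu(\rho_t)$. If $\gamma$ is optimal for $(\mu,\rho)$, then
$(\nabla\psi(x),y)$ couples $\rho_t$ with $\rho$ under $\gamma$. Lemma \ref{lem:growth} gives
\[
f_\mu(\rho)=A(\rho)+\int D_\psi\dd\gamma\geq A(\rho)+\lambda W_1^2(\rho_t,\rho).
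\]
Apply this to $\rho_0$ and $\rho_1$, and average with weights $1-t$ and $t$. Since $W_1$ is induced by
a norm, $W_1(\rho_t,\rho_0)=tW_1(\rho_0,\rho_1)$ and $W_1(\rho_t,\rho_1)=(1-t)W_1(\rho_0,\rho_1)$. This
proves \eqref{eq:convex}.

Every $f_\mu$ is convex, so $F_\Q$ satisfies \eqref{eq:convex} with $\alpha\lambda$ in place of
$\lambda$. Take $\rho_0$ to be a minimiser, use $F_\Q(\rho_t)\geq F_\Q(\rho_0)$, divide by $t$, and let
$t\downarrow0$. This gives \eqref{eq:variance}, and uniqueness follows.
\end{proof}

\section{Statistical and Bayesian analysis (Sections \ref{sec:emp} and \ref{sec:bayes})}

\subsection{Proof of Theorem \ref{thm:lln} (Parametric Law of Large Numbers)}\label{app:lln}
\begin{proof}
Write $s^2=\sum_jw_j^2$ and $\tilde F=\sum_jw_jf_{\mu_j}$. Let $\mathcal A$ be the event
$\{\sum_jw_j\one_{\{\mu_j\in\cP_M\}}\geq\alpha/2\}$. By Chebyshev's inequality,
$\mathbf P(\mathcal A^c)\leq4s^2/\alpha$.

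Let $\tilde F^j$ and $\tilde\rho^j$ be the functional and the barycentre obtained when $\mu_j$ is
replaced by an independent copy. On $\mathcal A$, inequality \eqref{eq:variance} for $\tilde F$ and the
minimality of $\tilde\rho^j$ give
\[
\tfrac{\alpha\lambda}2W_1^2(\tilde\rho^j,\tilde\rho)
\leq(\tilde F-\tilde F^j)(\tilde\rho^j)-(\tilde F-\tilde F^j)(\tilde\rho)
\leq2\sqrt d\,w_jW_1(\tilde\rho^j,\tilde\rho).
\]
As $W_1\leq\sqrt d$ always, we obtain
$\E[W_1(\tilde\rho^j,\tilde\rho)]\leq4\sqrt d\,w_j/(\alpha\lambda)+4\sqrt d\,s^2/\alpha$.

The measure $\tilde\rho^j$ has the law of $\tilde\rho$ and is independent of $\mu_j$, so
$\E[F_\Q(\tilde\rho)]=\E[f_{\mu_j}(\tilde\rho^j)]$. Also
$F_\Q(\bary(\Q))=\E[\tilde F(\bary(\Q))]\geq\E[\tilde F(\tilde\rho)]$. Since $\lambda\leq1$,
\[
\E[F_\Q(\tilde\rho)]-F_\Q(\bary(\Q))
\leq\sum_jw_j\E\big[f_{\mu_j}(\tilde\rho^j)-f_{\mu_j}(\tilde\rho)\big]\leq\frac{8ds^2}{\alpha\lambda}.
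\]
Inequality \eqref{eq:variance} for $F_\Q$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:hier} (Hierarchical rate) and Corollary \ref{cor:geo}}
\label{app:hier}
\begin{proof}
Let $\mathcal C$ be the class of convex $\sqrt d$-Lipschitz functions on $\cK$. We use the following
consequence of Bronshtein's entropy bound and chaining (see the proof of Theorem 2 in \cite{Chizat}).
For every $\mu\in\cP(\cK)$, the empirical measure $\hat\mu$ of size $n$ satisfies
\[
\E\Big[\sup_{\psi\in\mathcal C}\Big|\int\psi\dd(\hat\mu-\mu)\Big|\Big]\leq C_d\,r_d(n).
\]
Both $\frac12|x|^2$ and the potentials of Appendix \ref{app:convex} belong to $\mathcal C$. By duality,
\begin{equation}\label{eq:uniform}
\E\|f_{\hat\mu}-f_\mu\|_\infty\leq2C_d\,r_d(n).
\end{equation}
On the event $\mathcal A$ above, \eqref{eq:variance} gives
\[
\tfrac{\alpha\lambda}2W_1^2(\hat\rho,\tilde\rho)\leq\tilde F(\hat\rho)-\tilde F(\tilde\rho)
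\leq2\sum_jw_j\|f_{\hat\mu_j}-f_{\mu_j}\|_\infty+\zeta .
\]
The event $\mathcal A^c$ contributes at most $4ds^2/\alpha$ to $\E[W_1^2(\hat\rho,\tilde\rho)]$. The
theorem follows from \eqref{eq:uniform}, applied conditionally on $\mu_j$, and Theorem \ref{thm:lln}.

For the corollary, the time-$t$ point of a geodesic is a barycentre of its endpoints with weights $1-t$
and $t$. Thus \eqref{eq:variance} gives
$\lambda W_1^2(\eta_t^n,\eta_t)\leq2\|f_{\hat\mu}-f_\mu\|_\infty+2\|f_{\hat\nu}-f_\nu\|_\infty$ for all
$t$, and \eqref{eq:uniform} applies.
\end{proof}

\subsection{Proof of Corollary \ref{cor:bayes} (Posterior contraction of the mean)}\label{app:bayes}
\begin{proof}
A draw from $\Pi_J$ can be written as $(1-Y)\sum_jw_j\delta_{\hat\mu_j}+Y\Q_0$. Here
$Y\sim\mathrm{Beta}(a,J)$, $w\sim\mathrm{Dir}(1,\dots,1)$ and $\Q_0\sim\mathrm{DP}(a\mathbb H)$ are
independent of each other and of the data. Since $0\leq f_\mu\leq d/2$, the measure $\rho^*$ satisfies
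the hypothesis of Theorem \ref{thm:hier} with $\zeta=dY$. Apply that theorem given $w$, and use
$\E[w_j]=1/J$, $\E[\sum_jw_j^2]=2/(J+1)$ and $\E[Y]\leq a/J$. If the $\mu_j$ are observed, the terms
\eqref{eq:uniform} do not arise.
\end{proof}

\section{Minimax lower bounds (Section \ref{sec:lower})}

We construct measures on a cube whose size depends only on $d$, and then map that cube onto $\cK$ by a
homothety. This commutes with taking barycentres, and changes densities and distances by factors
depending only on $d$. The hypothesis is indexed by $\vs=\pm1$.

\subsection{Proof of Proposition \ref{prop:J} (Lower bound in $J$)}\label{app:J}
\begin{proof}
Let $\delta=1/(4\sqrt J)$ and $w=c\delta$, where $c>0$ is a small constant. Let $X,U,Z$ be independent
and uniform on $[-2,-1]\cup[1,2]$, $[-1,1]$ and $[0,1]^{d-2}$ respectively. Set
\[
\nu_0\deq\mathrm{Law}(X,\,wU,\,Z),\qquad
\nu_\pm\deq\mathrm{Law}\big(\pm\tfrac1{10}\sgn X+wU,\,X,\,Z\big).
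\]
Let $\nu_\infty$ be uniform on a unit cube at a large distance $R=R(d)$ from their supports, and put
$\mu^k\deq w\nu_k+(1-w)\nu_\infty$ for $k\in\{0,+,-\}$. These measures have densities at most one. Let
$\Q^\vs$ give them the weights $q_0=\frac12$ and $q_\pm=\frac14(1\pm\vs\delta)$. Then
$\chi^2(\Q^+\|\Q^-)\leq3\delta^2$, so the pair is indistinguishable by Pinsker's inequality.

We have $\sum_kq_k|X_k-z|^2=\sum_{k<l}q_kq_l|X_k-X_l|^2+|z-\sum_kq_kX_k|^2$. Hence $\bary(\Q^\vs)$ is the
law of $\sum_kq_kX_k$ under any coupling of the $\mu^k$ that minimises the mean of
$\sum_{k<l}q_kq_l|X_k-X_l|^2$.

Call a triple mixed if some but not all of its points lie in the distant cube. A mixed triple costs at
least $R^2/32$. The three marginals of the mixed part of a coupling give equal mass to the distant
cube, so they can be recoupled without mixing at a cost of at most $C_d$ per unit mass. For large $R$,
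an optimal coupling therefore has no mixed part. Its near part is $w$ times an optimal coupling of the
$\nu_k$.

Consider a coupling of the $\nu_k$. Let $x$ be the first coordinate of $X_0$, let $y_\pm$ be the second
coordinate of $X_\pm$, and let $s_\pm=\sgn y_\pm$. Up to $O(w)$ and terms whose mean is fixed by the
marginals, the first two coordinates contribute
\[
\Psi\deq\tfrac\delta{20}|x|-\tfrac1{10}x(q_+s_+-q_-s_-)
+q_+q_-\Big[(y_+-y_-)^2-\tfrac1{25}\one_{\{s_+\neq s_-\}}\Big]
\]
to the cost. If $s_+\neq s_-$, then $\Psi\geq-\frac1{10}+\frac{15}{256}(4-\frac1{25})>\frac1{10}$. If
$s_+=s_-$, then $\Psi\geq\frac\delta{10}\one_{\{s_+\neq\vs\sgn x\}}$. The coupling with $y_+=y_-=\vs x$
and a common $Z$ has $\Psi=0$ and no cost in the other coordinates. So, under an optimal coupling, the
event $\{s_+=s_-=\vs\sgn x\}$ has probability $1-O(w/\delta)$. This is at least $3/4$ for small $c$.

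On that event, the first two coordinates of $\sum_kq_kX_k$ have modulus at least $1/4$, and their
product has sign $\vs$. Each barycentre has near mass exactly $w$. Any coupling of the two barycentres
must therefore move mass $w/2$ over a distance of at least $1/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:network} (Network bound)}\label{app:network}

Let $\sigma$ be Lebesgue measure on $S$. We work with measures of total mass $|S|\in[1,8^d]$ and
normalise at the end. Write $s(z)\deq\dist(z,S)$, and let $\bar z$ be a measurably chosen nearest point
of $S$. For a wiring $\cW$ and a sign $\eps$, put
\[
B_\eps(z,w)\deq\varphi_\eps(z)-\varphi_\eps(w)-T_\eps(w)\cdot(z-w),\qquad
\Phi_\eps(\alpha_0,\alpha_1)\deq\inf_\gamma\int B_\eps\dd\gamma,
\]
where $\gamma$ runs over the couplings of $\alpha_0$ and $\alpha_1$. If $\phi(t)$ is the restriction of
$\varphi_\eps$ to the unit-speed segment from $z$ to $w$, then
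\begin{equation}\label{eq:segment}
B_\eps(z,w)=\int_0^{|w-z|}t\,\phi''(t)\dd t .
\end{equation}
We first collect two lemmas.

\begin{lemma}[Properties of a wiring]\label{lem:junction}
Let $\cW$ be a wiring contained in $[-4,4]^d$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item We have $0\preceq\nabla^2\varphi_\eps\preceq2\,\mathrm{Id}$ almost everywhere. The measure
$(T_\eps)_\#\sigma$ is supported in $[-4,4]^d$ and has density at most $4^d$.
\item For every $z$ there is a sign $\eps$ such that $B_\eps(z,w)\geq s(z)^2/128$ for all $w\in S$.
\item If $[z,w]$ contains disjoint open subsegments of lengths $l_i$ that meet no junction, then
$B_\eps(z,w)\geq\frac12\sum_il_i^2$.
\item Let $S'$ be the union of $S$ and the junctions of $\cW$. If $|U(x)-U(y)|\leq\Lambda|x-y|^2$ on
$S'$, then $|U(\bar z)-U(w)|\leq2\Lambda s(z)^2+4\Lambda B_\eps(z,w)$ for all $z$ and all $w\in S$.
\end{enumerate}
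\end{lemma}

\begin{proof}
(a) Consider a junction, rescaled so that $g=1$. At $(t,v)\in\R\times\R^{d-1}$, the Hessian form is
\[
(1+\eps a''\chi)t^2+2\eps a't\,\nabla\chi\cdot v+|v|^2+\eps a\,\nabla^2\chi[v,v].
\]
Here $|a|\leq\frac32$, $|a'|\leq1$ and $|a''|\leq1$. The cross term is at least
$-4|\nabla\chi|^2t^2-\frac14|v|^2$. By \eqref{eq:chi}, the form is at least
$\frac12(1+\eps a''\chi)t^2+\frac12|v|^2\geq0$. The upper bound follows because the two Hessians sum to
$2\,\mathrm{Id}$.

Since $|a''|\leq\frac12$ outside $[-1,1]$, we also get
$\nabla^2\varphi_\eps\succeq\frac14\mathrm{Id}$ outside $Z_\eps$. Here $Z_\eps$ is the union, over all
junctions, of the sets $\{|z_1|\leq g,\ \eps\chi(z'/g)\geq\frac12\}$. Thus the convex function
$\varphi_\eps$ is strongly convex near each interior point of $S$. So $T_\eps$ is injective on the
interior of $S$, with Jacobian at least $4^{-d}$, and the area formula gives the density bound.
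Finally, $|\partial_iu_\sJ|\leq g$ and the support of $u_\sJ$ is at distance at least $g$ from $\sJ^c$.
Hence $T_\eps$ maps each junction into itself.

(b) Let $x\in Z_+$ lie in a junction of scale $g$. Then $s(x)\leq g$. Also $\dist(x,Z_-)\geq g$, because
$|\nabla\chi|\leq1$ and $x$ is at distance at least $g$ from the other junctions. If $s(z)>0$, the ball
of radius $s(z)/4$ about $z$ cannot meet both $Z_+$ and $Z_-$. Otherwise it would contain $x\in Z_+$
with $\frac34s(z)\leq s(x)\leq\dist(x,Z_-)\leq\frac12s(z)$. For one sign, \eqref{eq:segment} therefore
gives $B_\eps(z,w)\geq\int_0^{s(z)/4}\frac t4\dd t=s(z)^2/128$.

(c) This follows from \eqref{eq:segment}, as $\phi''\geq0$ and $\phi''=1$ outside the junctions.

(d) The set $[z,w]\setminus S'$ consists of finitely many subsegments, of lengths $l_i$, and $U$ is
constant on each piece between them. The first point of $[z,w]\cap S'$ is within $s(z)+l_1$ of $\bar z$
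if $z\notin S'$, and within $s(z)$ of $\bar z$ otherwise. Hence
$|U(\bar z)-U(w)|\leq2\Lambda s(z)^2+2\Lambda\sum_il_i^2$, and (c) applies.
\end{proof}

\begin{lemma}[Cost of a current]\label{lem:current}
Let $\alpha_0,\alpha_1$ be densities on $S$ with values in $[\frac14,2]$. If $\alpha_0-\alpha_1$ is
carried by $\cW$ with current $I'$, then $\Phi_\eps(\alpha_0,\alpha_1)\leq C_d\,I'^2$.
\end{lemma}

\begin{proof}
Drop $\eps$ from the notation. The measures $\nu_i=T_\#\alpha_i$ have densities at most $2\cdot4^d$. Let
$\psi$ be a Brenier potential from $\nu_1$ to $\alpha_0$, chosen as in Appendix \ref{app:convex}. In the
variables $(x,z)$, set $\gamma_1=(\mathrm{id},\nabla\psi)_\#\nu_1$ and
$\gamma_0=(T,\mathrm{id})_\#\alpha_0$. These have the same $z$-marginal. Moreover $D_\psi(x,z)=0$ under
$\gamma_1$, and $D_\varphi(z,x)=0$ under $\gamma_0$. With $v=\psi-\varphi^*$, it follows that
\[
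\int D_\varphi\dd\gamma_1+\int D_\psi\dd\gamma_0=\int(D_\varphi-D_\psi)\dd(\gamma_1-\gamma_0)
=\int v(T(z))\,(\alpha_0-\alpha_1)(z)\dd z .
\]
Write $\alpha_0-\alpha_1=\dv\mathbf j$ as in Definition \ref{def:wiring}. The right side equals
$-\int_S\nabla v(T(z))\cdot(\nabla^2\varphi)\mathbf j\dd z$. For smooth $v$ this is an integration by
parts. For our locally Lipschitz $v$ it follows by mollification, as $T_\#\sigma$ is absolutely
continuous. For the same reason, $\nabla\varphi^*(T(z))=z$ for almost every $z\in S$. The right side is
thus at most
\[
8I'\int|\nabla\psi(x)-z|\dd\gamma_0\leq C_d\,I'\Big(\int D_\psi\dd\gamma_0\Big)^{1/2},
\]
by Lemma \ref{lem:growth} rescaled to $[-4,4]^d$. Young's inequality gives
$\int D_\varphi\dd\gamma_1\leq C_d^2I'^2/4$. Since $D_\varphi(z,T(w))=B(z,w)$, this integral is the cost
of the coupling $z=\nabla\psi(T(w))$ with $w\sim\alpha_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:network}]
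Constants $C$ depend only on $d$ and $\Lambda$. Set
\[
\kappa\deq\frac1{8K^2},\qquad\pi\deq\frac{c_1}{mK^4}.
\]
We choose $c_1$ small first, and then $c_0$. Since $I\geq g$ and $V\leq8^d$, condition \eqref{eq:tau}
makes both $K^3\tau$ and $\tau I/g$ at most $8^dc_0$.

\smallskip\noindent\emph{Step 1: The populations.}
Let $\theta=\tau(K-2i)$, where $i$ is $\mathrm{Binomial}(K,\frac12)$ conditioned to be even, or
conditioned to be odd. As $K$ is odd, $\tau\leq|\theta|\leq K\tau$, and the two laws are reflections of
each other. Their moments of order less than $K$ agree, because $\sum_i(-1)^i\binom Kii^l=0$ for $l<K$.
The identity $\sum_{i\leq k}(-1)^i\binom Ki=(-1)^k\binom{K-1}k$ shows that they can be labelled by $\vs$
so that
\[
\E[\sgn\theta]=\vs\eta,\qquad\eta\deq2^{1-K}\binom{K-1}{(K-1)/2}\geq\frac1K .
\]

A draw from $\Q^\vs$ is generated as follows. Choose a fair sign $\eps$. Independently, choose an index
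$k$, equal to $0$ with probability $\pi$ and otherwise uniform on $\{1,\dots,m\}$. Let $T_{k,\eps}$ be
the map of the wiring $\cW_k$. If $k\geq1$, return $(T_{k,\eps})_\#\sigma$. If $k=0$, draw independent
copies $\theta_1,\dots,\theta_n$ of $\theta$, and return $(T_{0,\eps})_\#\sigma_\theta$, where
$\sigma_\theta\deq\sigma+\sum_e\theta_eh_e$. By Lemma \ref{lem:junction}(a), these measures have
densities at most $2\cdot4^d$.

\smallskip\noindent\emph{Step 2: Indistinguishability.}
Consider one group. Reveal $k$, $\eps$ and the sample before $T_{k,\eps}$ is applied, which can only
increase the total variation distance. Only the case $k=0$ depends on $\vs$. Give each point in
$C_e^+\cup C_e^-$ a sign $y_i$ recording which cube contains it. The sample with these signs forgotten,
that is, with $C_e^+$ and $C_e^-$ identified, has a law independent of the $\theta_e$. Given this
reduced sample, the signs are independent across $e$.

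The $N_e$ signs at pole $e$ have density $\E_\theta\prod_i(1+\theta y_i)$ with respect to fair signs.
Expand this product in the orthonormal Walsh basis. The terms of degree less than $K$ agree under the
two hypotheses, so the total variation distance for these signs is at most
\[
\Big(\sum_{l\geq K}\binom{N_e}l(K\tau)^{2l}\Big)^{1/2}.
\]
We have $\E\binom{N_e}l\leq(2N(2g)^d)^l$. By Jensen's inequality and \eqref{eq:tau}, the displayed
quantity has mean at most $(\sum_{l\geq K}4^{-l})^{1/2}\leq2^{1-K}$. Summing over poles and groups gives
$Jn2^{1-K}\leq\frac12$.

\smallskip\noindent\emph{Step 3: A lower bound on the functional.}
For each wiring and sign, $\frac12|z-T(w)|^2$ equals $B(z,w)+\frac12|z|^2-\varphi(z)$ plus a function of
$w$. The term $\frac12|z|^2-\varphi(z)$ vanishes on averaging over $\eps$. Up to an additive constant,
$F_{\Q^\vs}(\rho)$ therefore equals
\[
\cG(\rho)\deq\pi\,\E\big[\Phi_{0,\eps}(\rho,\sigma_\theta)\big]+(1-\pi)\,\cG_1(\rho),\qquad
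\cG_1(\rho)\deq\frac1{2m}\sum_{k=1}^m\sum_{\eps=\pm1}\Phi_{k,\eps}(\rho,\sigma).
\]
Let $\Delta$ be the image of $\rho$ under $z\mapsto\bar z$, minus $\sigma$. Lemma
\ref{lem:junction}(b) gives the first inequality below. The second follows by integrating Lemma
\ref{lem:junction}(d), summing over $k$, and using (N3):
\begin{equation}\label{eq:rigid}
\int s^2\dd\rho\leq256\,\cG_1(\rho),\qquad
g^2\big|\Delta(P)-\Gamma\Delta(O)\big|\leq Cm\,\cG_1(\rho).
\end{equation}

Put $r\deq-\sum_e\sgn(\theta_e)\one_{P_e}$. We claim that for all $z$ and all $w\in S$,
\begin{equation}\label{eq:source}
B_{0,\eps}(z,w)\geq2g^2(1-\kappa)\big(r(\bar z)-r(w)\big)-4\kappa^{-2}s(z)^2 .
\end{equation}
If $s(z)>\kappa g$ or $r(\bar z)=r(w)$, the right side is non-positive. Otherwise $\bar z$ and $w$ lie
in different cells, at least one of which is a pole. If exactly one is a pole, (N1) shows that $[z,w]$
contains a subsegment of length $(2-\kappa)g$ outside the junctions of $\cW_0$. If both are poles, it
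contains such a subsegment of length $7g$. In both cases Lemma \ref{lem:junction}(c) proves
\eqref{eq:source}.

Now $\int r\dd\sigma_\theta=\int r\dd\sigma-(2g)^d\sum_e|\theta_e|$. Integrating \eqref{eq:source} gives
\[
\E\big[\Phi_{0,\eps}(\rho,\sigma_\theta)\big]
\geq2g^2(1-\kappa)\big(V\E|\theta|-\vs\eta\Delta(P)\big)-4\kappa^{-2}\int s^2\dd\rho .
\]
Insert \eqref{eq:rigid}, and take $c_1$ so small that $\pi+C\pi(m+K^4)\leq\frac12$. For every $\rho$ we
obtain
\begin{equation}\label{eq:lower}
\cG(\rho)\geq2\pi g^2(1-\kappa)\big(V\E|\theta|-\vs\eta\Gamma\Delta(O)\big)+\tfrac12\cG_1(\rho).
\end{equation}

\smallskip\noindent\emph{Step 4: A competitor.}
Let $\rho_0\deq\sigma+\vs\tau(\beta_0+\sum_eh_e)$. For small $c_0$, its density on $S$ is close to one.
Condition (N4) and Lemma \ref{lem:current} give $\cG_1(\rho_0)\leq C\tau^2I^2$.

To bound $\Phi_{0,\eps}(\rho_0,\sigma_\theta)$, split off from these two measures the parts
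$\frac12|h_e|+\vs\tau h_e$ and $\frac12|h_e|+\theta_eh_e$, for every $e$. The remainders have densities
in $[\frac14,2]$ and differ by $\vs\tau\beta_0$. By Lemma \ref{lem:current}, they can be coupled at cost
$C\tau^2I^2$.

Couple the parts at pole $e$ monotonically along the axis through $C_e^-$ and $C_e^+$. By (N1), the cost
there is $\frac12|z-w|^2$. Let $t=|\theta_e-\vs\tau|$. Each part has mass $(2g)^d$, of which a fraction
$t$ crosses the gap of width $2g$. On each line the cumulative masses differ by at most $2gt$, and the
densities are at least $\frac14$. So each point travels at most $8gt$ within the cubes. The cost is at
most
\[
\tfrac12(2g)^d\big[t(2g+8gt)^2+(8gt)^2\big]\leq2g^2(2g)^d(t+Ct^2).
\]
Since $|\theta|\geq\tau$, we have $\E|\theta-\vs\tau|=\E|\theta|-\tau\eta$. Altogether,
\begin{equation}\label{eq:upper}
\cG(\rho_0)\leq2\pi g^2V\big(\E|\theta|-\tau\eta+CK^2\tau^2\big)+C\tau^2I^2 .
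\end{equation}

\smallskip\noindent\emph{Step 5: Separation.}
Let $\rho^\vs=\bary(\Q^\vs)$, with corresponding signed measure $\Delta^\vs$. Combine
$\cG(\rho^\vs)\leq\cG(\rho_0)$ with \eqref{eq:lower}, \eqref{eq:upper} and $\E|\theta|\leq K\tau$:
\[
2\pi g^2(1-\kappa)\,\eta\Gamma\,\vs\Delta^\vs(O)\geq\tfrac12\cG_1(\rho^\vs)
+2\pi g^2V\big(\tau\eta-\kappa K\tau-CK^2\tau^2\big)-C\tau^2I^2 .
\]
Here $\kappa K\tau\leq\tau\eta/8$. For small $c_0$, condition \eqref{eq:tau} also gives
$CK^2\tau^2\leq\tau\eta/8$ and $C\tau^2I^2\leq\frac12\pi g^2V\tau\eta$. The right side is then at least
$\frac12\cG_1(\rho^\vs)+\pi g^2V\tau\eta$. Hence
\[
\vs\Delta^\vs(O)\geq\frac{\tau V}{2\Gamma},\qquad\cG_1(\rho^\vs)\leq4\pi g^2\Gamma|\Delta^\vs(O)| .
\]
By \eqref{eq:rigid} and (N2), and for small $c_1$,
\[
\rho^\vs(s>G)\leq1024\,\pi\Lambda\,|\Delta^\vs(O)|\leq\tfrac12|\Delta^\vs(O)| .
\]

Let $A=\{z:\bar z\in O\}$ and $\Sigma=|\Delta^+(O)|+|\Delta^-(O)|\geq\tau V/\Gamma$. Then
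$\rho^+(A)-\rho^-(A)=\Sigma$, so every coupling moves mass at least $\Sigma$ from $A$ to $A^c$. At most
$\Sigma/2$ of this mass has an endpoint with $s>G$. By (N2), the rest travels a distance of at least
$G$. Thus $W_p^p(\rho^+,\rho^-)\geq G^p\tau V/(2\Gamma)$. Normalising and rescaling completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:series} (Sources in series)}\label{app:series}

We build currents by \emph{sliding} cubes. If $C$ is an axis-parallel cube of side $2g$, the field
$\mathbf j=e_i\int_0^t\one_{C+t'e_i}\dd t'$ satisfies
\[
\dv\mathbf j=\one_C-\one_{C+te_i},\qquad|\mathbf j|\leq2g .
\]
This field is admissible in Definition \ref{def:wiring} if the cube stays in $S$. It is also admissible
for the sign $\eps$ if the cube leaves $S$ only to cross the gate $(-g,g)\times gE_\eps$ of a junction
of the wiring in the normal direction. Indeed, $a''=-1$, $\chi=\eps$ and $\nabla\chi=0$ on that gate, so
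$\nabla^2\varphi_\eps$ annihilates the normal. A path of $k$ such moves has current at most $2gk$.

\begin{proof}
\emph{Cells.} Put $\ell=1/L$, $g=\ell/(16H)$, $g_0=1/(4H)$ and $\cK'=[0,1]^{d-1}$. Take the slabs
\[
b_i=[i\ell-\tfrac\ell4+g,\ i\ell+\tfrac\ell4-g]\times\cK'\quad(0<i<L),
\]
and the end pieces $b_0=[-1,\frac\ell4-g]\times\cK'$ and $b_L=[1-\frac\ell4+g,2]\times\cK'$. Divide
$\cK'$ into cubes $q$ of side $\ell$, and let $q^\circ$ be the concentric cube of side $\ell/2$. The
poles are
\[
P_{i,q}=[i\ell+\tfrac\ell4+g,\ i\ell+\tfrac{3\ell}4-g]\times q^\circ\qquad(0\leq i<L).
\]
The output is the surrounding shell
\[
O=\big([-3,4]\times[-2,3]^{d-1}\big)\setminus\big((-1-2g_0,\,2+2g_0)\times(-1,2)^{d-1}\big).
\]

\emph{Wirings.} On the central axis of $P_{i,q}$ there is a left junction of scale $g$ with $b_i$, and a
right junction of scale $g$ with $b_{i+1}$. On the central axis of $\R\times\cK'$, the cell $O$ has
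junctions $\sJ_0$ with $b_0$ and $\sJ_L$ with $b_L$, both of scale $g_0$. Let $\cW_0=\{\sJ_L\}$. Let
$\cW_1$ consist of $\sJ_0$ and all right junctions, and let $\cW_2$ consist of $\sJ_L$ and all left
junctions.

Let $C^-_{i,q}\subset b_i$ and $C^+_{i,q}\subset P_{i,q}$ be the cubes of side $2g$ that face each other
across the centre of the left junction. Conditions (N1) and (N2) hold with $G=2g_0/3$ and $\Gamma=L$.

\emph{Condition (N3).} Define the potentials by
\[
\begin{array}{c|ccc}
&b_i&P_{i,q}&O\\\hline
U_1/g^2&i&i+1&0\\
U_2/g^2&-i&-i&-L
\end{array}
\]
Their sum is $g^2(\one_P-L\one_O)$. Each $U_k$ takes the same value on the two sides of every junction
of $\cW_k$, and we extend it by that value to the junction. Away from $O$, points of $S_k$ where
$U_k/g^2$ differs by an integer $t\geq1$ are at distance at least $2gt$. A point of $O$ is at distance
at least $2g_0$ from any point where $U_k$ takes another value, and the difference is at most
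$g^2L\leq1$. This proves (N3) with $\Lambda=\Lambda(d)$.

\emph{Condition (N4).} Put $C^-_{L,q}=C^-_{0,q}+e_1\subset b_L$, $Y=[-3,-2]\times\cK'\subset O$ and
$\iota=L^{d-1}(2g)^d\leq2g$. Define
\[
\beta_0\deq\iota\one_Y-\sum_q\one_{C^-_{L,q}},\qquad\beta_0'\deq\iota\one_Y-\sum_q\one_{C^-_{0,q}} .
\]
Any wiring containing $\sJ_L$ carries $\beta_0$ with current $C_dg$. To see this, tile $[1,2]\times q$
with cubes of side $2g$. Slide $C^-_{L,q}$ to each tile in at most $d$ moves within
$b_L\cap(\R\times q)$, and average the resulting fields. Different $q$ use disjoint regions, so this
turns $\sum_q\one_{C^-_{L,q}}$ into $\iota\one_{[1,2]\times\cK'}$ with current $2dg$. Next, tile
$[1,2]\times\cK'$ with cubes of side $2g_0$, and slide them through $\sJ_L$ and around $O$ to fill $Y$.
This last construction is independent of $L$, so it needs current $C_d\iota$. In the same way,
$\cW_1$ carries $\beta_0'$ through $\sJ_0$.

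The wiring $\cW_2$ also carries each $h_{i,q}$, by sliding through the left junction. For $\cW_1$, write
\[
\beta_0+\sum_{i,q}h_{i,q}=\beta_0'+\sum_{i,q}\big(\one_{C^+_{i,q}}-\one_{C^-_{i+1,q}}\big),
\]
and slide each term of the last sum through the right junction. In both cases the paths have boundedly
many moves and bounded overlap. Hence (N4) holds with $I=C_dg$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:gear} (Fibonacci amplifier)}\label{app:gear}
\begin{proof}
\emph{Cells.} Put $\ell=1/(2L)$ and $g=\ell/(8H)$. For $1\leq i\leq2L-1$, consider the brick
\[
\ell\big([i-1,i+1]\times I_i\times[0,1]^{d-2}\big),\qquad
I_i=[0,1]\text{ for odd }i,\quad I_i=[-1,0]\text{ for even }i .
\]
The bricks form two staggered rows. Brick $i$ shares a face of the $\ell$-grid with each of the bricks
$i\pm1$ and $i\pm2$ that exist. It also has an outer face on $\{|z_2|=\ell\}$.

Let $b_i$ be brick $i$ shrunk by $g$ on every side. The remaining cell $b_0$ consists of the points of
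$[-2,2]^d$ at sup-norm distance at least $g$ from all bricks. Distinct cells are at distance at least
$2g$. We centre a junction of scale $g$ at the midpoint of each grid face shared by two bricks, and at
the midpoint of one outer grid face of each brick. These junctions have half-side $\ell/8$. Each is at
distance at least $\ell/4\geq8g$ from the other junctions and from the cells it does not join.

The pole is $b_1$ and the output is $b_{2L-1}$. Let $C^+\subset b_1$ and $C^-\subset b_0$ be the cubes of
side $2g$ that face each other across the centre of the outer junction of $b_1$.

\emph{Wirings.} Let $\cW_0$ consist of the outer junctions of $b_2,\dots,b_{2L-1}$. For
$1\leq k\leq L-1$, define the index sets
\[
A_k=\{2k-1,2k\},\qquad A_k'=\{2k-2,2k,2k+1\}\setminus\{0\}.
\]
Each indexes a connected group of bricks. To each such set $A$ we associate one wiring. It consists of
the junctions between bricks of $A$ and the outer junctions of all bricks not in $A$. This gives
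$m=2L-2$. Conditions (N1) and (N2) hold with $G=2g/3$, $\Gamma=1/F_L$ and $\Lambda=3$.

\emph{Condition (N3).} Write $\one_A=\sum_{i\in A}\one_{b_i}$ and $y_k=\one_{b_{2k-1}}$, with $y_0=0$ and
$A_0=\varnothing$. Then $\one_{A_k'}-\one_{A_k}-\one_{A_{k-1}}=y_{k+1}-y_k-y_{k-1}$. The Fibonacci
recursion gives
\[
y_L-F_Ly_1=\sum_{k=1}^{L-1}F_{L-k}\big(\one_{A_k'}-\one_{A_k}-\one_{A_{k-1}}\big).
\]
Dividing by $-F_L$, we get $\one_P-\Gamma\one_O=\sum_Ac_A\one_A$ with $|c_A|\leq1$. For the wiring of
$A$, let the potential equal $g^2c_A$ on the cells of $A$ and the junctions between them, and zero on
the rest of its domain. The two regions are at distance at least $2g$, so (N3) holds.

\emph{Condition (N4).} Set $x_{2k-1}=F_k$ and $x_{2k}=-F_k$. Then $\sum_{i\in A}x_i=0$ for each of the
sets $A$, and $\sum_i|x_i|\leq6F_L$. Let $C_1=C^+$, and for $i\geq2$ let $C_i$ be the cube of side $2g$
at the centre of $b_i$. Define
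\[
\beta_0\deq\sum_{i\geq2}x_i(\one_{C_i}-\one_{C^-}),\qquad\text{so that}\qquad
\beta_0+h_1=\sum_{i\geq1}x_i(\one_{C_i}-\one_{C^-}).
\]
If a wiring contains the outer junction of $b_i$, we can slide $C^-$ to $C_i$ through $b_0$ and that
junction. The number of moves is bounded independently of $L$, because the union of the bricks is a
union of two boxes. This handles every term for $\cW_0$, and the terms $i\notin A$ for the wiring of
$A$. The terms $i\in A$ sum to $\sum_{i\in A}x_i(\one_{C_i}-\one_{C_{\min A}})$, which is carried by
boundedly many moves through the junctions between bricks of $A$. Hence (N4) holds with $I=C_dgF_L$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:minimax} (Minimax rate)}\label{app:minimax}
\begin{proof}
The upper bounds follow from Theorems \ref{thm:lln} and \ref{thm:hier} with $\alpha=1$ and $w_j=1/J$,
together with $W_p^p\leq d^{(p-1)/2}W_1$ and Jensen's inequality. Proposition \ref{prop:J} and
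\eqref{eq:lecam} give the lower bound $cJ^{-1/2}$, also when the $\mu_j$ are observed.

Take the network of Proposition \ref{prop:series} with $L=\lceil N^{1/d}\rceil$. Then $V\asymp1$,
$N(2g)^d\leq1$ and $K\lesssim\log(eJN)$. Condition \eqref{eq:tau} holds for $\tau=cK^{-5}$ with $c=c(d)$
small. Theorem \ref{thm:network} and \eqref{eq:lecam} give
\[
\cR_p(J,N)\gtrsim K^{-5}L^{-1}\gtrsim\frac{N^{-1/d}}{\log^5(eJN)} .
\]

Next take the network of Proposition \ref{prop:gear}, with the least $L\geq2$ such that
$F_L\geq N^{1/4}$. Then $F_L\leq2N^{1/4}$, $L\lesssim\log(eN)$, $K\lesssim\log(eJ)$ and
$V\asymp L^{-d}$. Both parts of \eqref{eq:tau} hold for $\tau=cK^{-5}L^{-d-1}F_L^{-2}$ with $c=c(d)$
small. Therefore
\[
\cR_p(J,N)\gtrsim L^{-p}\,\tau\,L^{-d}F_L\gtrsim\frac{N^{-1/4}}{\log^{p+2d+6}(eJN)} .
\]
Use the first bound for $d\geq4$ and the second for $d\in\{2,3\}$.
\end{proof}

\end{document}
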